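# On the Predictability of Combined Phase 1–Phase 2 Projective Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projective method recommended by Todd and Wang, which combines Todd's direction with Fraley's lower bound update. With exact arithmetic and an exact line search on the potential function, two basic events in a run are undecidable. On one fixed linear program with null and unbounded variables, no algorithm can tell from the starting point whether the method, begun without a lower bound, will ever generate one or converge. On another, which is strictly feasible and has a unique optimal solution and known optimal value, no algorithm can tell whether Todd's direction will ever attain feasibility, or ever depart from that of de Ghellinck and Vial. Both programs have integer data, and both are large and degenerate.

## 1. Introduction

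A projective method in the style of Karmarkar [13] needs a feasible interior point and a lower bound on the optimal value. Combined phase 1–phase 2 methods try to acquire these while optimizing. The first such methods were those of de Ghellinck and Vial [12] and Anstreicher [3]. Todd [18] modified Anstreicher's direction so that a run can become feasible before it becomes optimal, and Fraley [11] strengthened the lower bound update.

Todd and Wang [20] compared these methods at a common iterate, and recommended Todd's direction together with Fraley's update. Their experiments single out two events that a comparison at one iterate cannot predict. The first is the generation of an initial lower bound, which was the main obstacle on problems with null or unbounded variables. The second is the attainment of feasibility, which occurred on about a quarter of their regular problems and was the main difference between the directions of Todd and of de Ghellinck and Vial. (Todd [19] later proposed ways to encourage it in a related method.) It is natural to ask for a criterion that says when these events occur, or at least for a bound on how long one must wait.

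We show that, under exact line search, there is neither a decision procedure nor a computable bound. In section 2 we state the two theorems and reduce them to the behavior of one map, Newton's method for a logarithmic barrier with a step that overshoots. In section 3 we prove that two steps of this map, on a suitable polytope, can approximate the gradient map of any polynomial. In section 4 we construct a gradient map that simulates a counter machine, and show that the simulation survives both the approximation and the passage to integer data.

The results concern exact arithmetic and specially built problems whose size we do not estimate. They are consistent with the known polynomial bounds. Those bounds assume a bounded optimal set, which our first problem lacks, and they do not promise an exactly feasible iterate.

Several earlier results are related. Anstreicher [4] analyzed long sequences of exact line searches in Karmarkar's algorithm. Long-step affine scaling can converge to a nonoptimal point [14], and affine scaling methods can be chaotic [7, 8]. Predicting the simplex method [1, 10] or online gradient descent [9] is PSPACE-hard, and replicator dynamics are Turing complete [2]. We know of no published undecidability result for a projective method. The plan of realizing a broad class of dynamics and then embedding a machine follows Moore [16] and Tao [17]. Computing with quantities that change at piecewise constant rates is an idea of Asarin, Maler and Pnueli [5], and realizing a graph by connections between saddles is familiar from work on heteroclinic networks [6].

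## 2. The iterates of the algorithm

We write the problem $\min\{\tilde c^T\tilde x:\tilde A\tilde x=\tilde b,\ \tilde x\ge0\}$, with $n$ variables, as

$$\min\{c^Tx:\ Ax=0,\ d^Tx=1,\ x\ge0\},$$

where $x=(\tilde x,x_0)$, $A=[\tilde A,-\tilde b]$, $c=(\tilde c,0)$ and $d^Tx=x_0$. We do not normalize the iterates, so $x>0$ represents the point $\tilde x/x_0$, of objective value $v:=c^Tx/x_0$. Let $X:=\operatorname{diag}(x)$, and let $e$ be the vector of ones. An iteration from $x$, with lower bound $z$, has three parts.

*The lower bound.* Let $c_P$, $d_P$ and $e_P$ be the projections of $Xc$, $Xd$ and $e$ onto the null space of $AX$. Fraley's update replaces $z$ by the value of

$$\text{(FD)}\qquad \max\{z':\ d_Pz'+(e-e_P)\tau\le c_P\}$$

if this is larger. The update of Anstreicher and Todd uses the problem (ATD), which has the further constraint $\tau\le0$.

*The direction.* Let $u:=c-zd$, or $u:=d$ if $z=-\infty$. Let $(q,q_\xi)$ be the projection of $(e,1)$ onto the cone defined by

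$$AXq=q_\xi Ax,\tag{1}$$
$$u^TXq\le0,\tag{2}$$
$$q_\xi\le0,\tag{3}$$
$$(c-vd)^TXq\le0\quad\text{if } v\ge z.\tag{4}$$

Here $\xi$ is the artificial variable. This is Todd's direction, since the subproblem (DFSP) of [20] finds the ray of this cone that makes the least angle with $(e,1)$. The direction of de Ghellinck and Vial results from making (2) and (3) equalities and dropping (4) [20, Theorem 2.1].

*The step.* The next iterate is $X(e+\lambda q)$, and both $\xi$ and $Ax$ are multiplied by $1+\lambda q_\xi$. If $q_\xi<0$ and $q_\xi<q_j$ for all $j$, then $\lambda=-1/q_\xi$ gives a positive feasible point, and the algorithm *attains feasibility*. If $(q,q_\xi)\ge0$ and $q_0>0$, it stops with the optimal solution $Xq$. Otherwise we choose $\lambda$ to minimize the potential $(n+2)\ln u^Tx-\sum\ln x_j-\ln\xi$. (No step rule is spelled out in [20]; all our results refer to this one.) In our runs (2) is always tight, so $\lambda$ maximizes

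$$\sum_j\ln(1+\lambda q_j)+\ln(1+\lambda q_\xi).\tag{5}$$

A two-counter machine is a finite program whose instructions increment a counter, test a counter for zero and decrement it if it is not, or halt. By Minsky [15], there is such a machine $M$ for which it is undecidable whether $M$ halts when started with counters $(a,0)$. We fix $M$ throughout.

**Theorem 2.1.** *There are a linear program with integer data, optimal value $0$ and an unbounded optimal set, and rational points $x(a)>0$ computable from $a$, with the following property. Start the algorithm above at $x(a)$ with $z=-\infty$, using either (FD) or (ATD).*

*If $M$ halts on $a$, the algorithm generates the bound $z=0$, and its iterates converge to or reach an optimal solution. Otherwise $z=-\infty$ forever, and all iterates have objective value $1$ and the same nonzero residual.*

**Theorem 2.2.** *There are a strictly feasible linear program with integer data and a unique optimal solution, of value $0$, and infeasible rational points $x(a)>0$ computable from $a$, with the following property. Start the algorithm above at $x(a)$ with $z=0$.*

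*If $M$ halts on $a$, the algorithm attains feasibility. Otherwise every direction is that of de Ghellinck and Vial, and no iterate is feasible.*

The iterates are algebraic and can be computed exactly. Hence no computable function of the input bounds the wait for either event, even among the runs in which it occurs. By scaling the columns, one can instead vary the problem and always start at $e$.

We now introduce the map behind both theorems. A *system* consists of finitely many affine functions $\ell_j$, weights $\omega_j>0$ and a number $W>0$, such that $\Omega:=\{p:\ell_j(p)>0\text{ for all }j\}$ is nonempty and bounded. Let $f:=-\sum\omega_j\ln\ell_j$. For $p\in\Omega$ other than the minimizer of $f$, put

$$\begin{aligned}h(p)&:=-\nabla^2f(p)^{-1}\nabla f(p),\\ \lambda(p)&:=\arg\max_{\lambda>0}\ \{W\ln(1+\lambda)-f(p+\lambda h(p))\},\\ T(p)&:=p+\lambda(p)h(p).\end{aligned}\tag{6}$$

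The maximand is strictly concave, so $\lambda(p)$ is characterized by stationarity and $T$ is analytic. Multiplying $W$ and all the weights by one number does not change $T$. For an affine function $\ell$ that is positive at $p$, define

$$s(\ell;p):=\frac{\ell(p)-\nabla\ell^Th(p)}{\ell(p)^2}=\frac{(1+\lambda(p))\,\ell(p)-\ell(T(p))}{\lambda(p)\,\ell(p)^2}.\tag{7}$$

When all weights are $1$, we list the functions as a vector $\ell(p)=\ell(0)+Lp\in\mathbb R^N$. With $X=\operatorname{diag}(\ell(p))$, the vector $q(p):=X^{-1}Lh(p)$ is the projection of $e$ onto the range of $X^{-1}L$. The vector $s(p):=X^{-1}(e-q(p))$ has components $s(\ell_j;p)$.

Sections 3 and 4 establish the following.

**Proposition 2.3.** *There are a system with rational functions $\ell_j$, unit weights, integer $W$ and $\ell_1=\ell_2\equiv1$, and rational points $p(a)$ computable from $a$, such that the orbits $p^i:=T^i(p(a))$ all stay in one compact subset of the domain of $T$, and:*

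*(i) if $M$ does not halt on $a$, then for every $i$ the vector $s(p^i)$ has a negative component and $s_3(p^i)<1$;*

*(ii) if $M$ halts on $a$, there is an $i_0$ with $s_3(p^i)<1$ for $i\le i_0$, while $s(p^{i_0+14})>0$ and $s_3(p^{i_0+14})>3$.*

**Proof of Theorem 2.1.** Let $S$ be the span of $\ell(0)$ and the columns of $L$. The linear program has a block of $N$ variables constrained to lie in $S$, a variable $x_\nu$ constrained to be zero, and $W$ variables with zero columns. The objective is $x_1$, and $\tilde b=0$. Clearing denominators gives integer data. We start with the block equal to $\ell(p(a))$ and all other variables equal to $1$.

Suppose the block equals $\ell(p)$ and $x_\nu=1$. Then (1) says that $q_\nu=q_\xi$ and that the block of $q$ lies in $X^{-1}S$. Since the first row of $L$ is zero, this block has the orthogonal decomposition

$$q_1\,(e-q(p))+q',\qquad q'\in\operatorname{range}(X^{-1}L).\tag{8}$$

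It follows that $c_P=(e-q(p))/\|e-q(p)\|^2$ on the block, and $c_P=0$ elsewhere. Also $d_P$ and $e-e_P$ are positive multiples of the unit vectors for $x_0$ and $x_\nu$. Hence the constraints of both (FD) and (ATD) reduce to

$$z'\le0,\qquad \tau\le0,\qquad s(p)\ge0.$$

Both updates therefore give $z=0$ if $s(p)\ge0$, and give nothing otherwise.

While $z=-\infty$, constraints (2)–(4) read $q_1\le q_0\le0$ and $q_\xi\le0$. By (8), the projection has $q_1=q_0=q_\nu=q_\xi=0$. It equals $q(p)$ on the block and $1$ on the $W$ remaining variables. Thus (5) is the line search in (6), the block becomes $\ell(T(p))$, and $x_0=x_\nu=1$ persists. Proposition 2.3 now gives the assertions for the case that $M$ does not halt, and shows that $z$ becomes $0$ if it does.

Once $z=0$, the constraints are $q_1\le0$, $q_1\le q_0$ and $q_\xi\le0$. The projection is as before, except that $q_0=1$. If $q(p)=0$, the algorithm stops with an optimal solution. Otherwise, since $e^Tq=\|q\|^2\le n+2$, the derivative of (5) is

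$$\sum_jq_j^2\Big(1-\frac{\lambda}{1+\lambda q_j}\Big),$$

so the step is at least $1/(1+\sqrt{n+2})$. Hence $x_0$ and the $W$ variables tend to infinity in fixed proportion, while all others stay bounded. Therefore $\tilde x/x_0$ converges to an optimal solution. □

As is noted in [20], unbounded variables normally prevent any exact update. Here they do not, because their inequalities in (FD) read $0\le0$.

The difficulty in this example is caused by the line search. With the short step $\lambda=1/(2\sqrt{n+2})$, each iteration without a bound has $\|q(p)\|\ge1$ and raises $\sum\ln\ell_j$ by at least $(\lambda-\lambda^2)\|q(p)\|^2\ge\lambda/2$. This sum is bounded above on $\Omega$, so a bound would always appear.

**Proof of Theorem 2.2.** Let $r:=(0,2,-1,0,\dots,0)^T\in\mathbb R^N$. Since $s_2=1$, we have $r^Ts(p)=2-s_3(p)$. Let $k$ be a large integer, and let $S_k$ be the span of $\ell(0)-r/k$ and the columns of $L$. The first two components show that $r\notin S_k$.

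The linear program has $k^2$ blocks of $N$ variables, constrained to be equal to each other and to lie in $S_k$, and $k^2W-1$ variables constrained to equal $1$. The objective is $x_1$. For large $k$ the program is strictly feasible. A feasible block with $x_1=0$ has the form $Lp\ge0$, so it vanishes because $\Omega$ is bounded. Thus the optimal solution is unique and has value $0$. The bound $z=0$ never changes.

We start with each block equal to $\ell(p(a))$, and with $\xi$ and the other variables equal to $1$. Consider more generally an iterate in which the $k^2W-1$ variables equal $x_0$ and each block is

$$\big(\ell(p)-r/k\big)+\xi r/k,\qquad 0<\xi\le1,$$

with $p$ close to the compact set of Proposition 2.3. Such an iterate is infeasible. The constants below are independent of $a$ and $k$. Working within one block, let $\Pi$ be the projector onto the range of $X^{-1}L$, and put

$$\bar r:=(I-\Pi)X^{-1}r,\qquad g:=e^T\bar r.$$

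Then $g=2-s_3(p)+O(1/k)$, with no error when $\xi=1$.

Ignore (4) for the moment. If (2) were slack at the projection, that projection would be $(e_P,0)$. But the blocks of $e_P$ are equal and within $\|X^{-1}r\|/k$ of $e$, so $e_P$ violates (2). Hence (2) is tight, which means $q_1=0$.

By (1), the blocks of $q$ are now equal and lie in $\operatorname{range}(X^{-1}L)+q_\xi\xi X^{-1}r/k$. Minimizing the distance to $(e,1)$ gives $q_0=1$ and

$$q_{\rm block}=\Pi e+\frac{q_\xi\,\xi}{k}\,\bar r,\qquad q_\xi=\min\Big\{0,\ \frac{1+k\xi g}{1+\xi^2\|\bar r\|^2}\Big\}.\tag{9}$$

This solution satisfies (4), and a step along it preserves the form of the iterate unless feasibility is attained.

If $\xi=1$ and $s_3(p)<1$, then $q_\xi=0$. The direction is then that of de Ghellinck and Vial, (5) gives the step $\lambda(p)$, and $p$ moves to $T(p)$. This settles the case that $M$ does not halt.

If $M$ halts, the run reaches $p^{i_0}$ with $\xi=1$. Suppose that none of the next $15$ iterations attains feasibility. In each of them $q_\xi\ge\min\{0,\min_jq_j\}$, so (9) gives $|q_\xi|\le\sqrt N+O(|q_\xi|/k)$. Thus

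$$q_\xi=O(1),\qquad q_{\rm block}=q(p)+O(1/k).$$

The same inequality keeps $1+\lambda q_\xi$ bounded away from zero for $\lambda$ near $\lambda(p)$. Dividing (5) by $k^2$, we see that the step is $\lambda(p)+O(1/k)$.

By induction over these iterations, $p$ stays within $O(1/k)$ of the corresponding $p^i$, and $\xi$ stays above a positive constant. In the last of them $g\le-1+O(1/k)$, so by (9) $-q_\xi$ is at least a constant multiple of $k$. For one sufficiently large $k$, independent of $a$, this contradicts $q_\xi=O(1)$. □

## 3. Realizing gradient maps

This section shows how much freedom there is in the map $T$. We use points $p=(t,w)\in\mathbb R\times\mathbb R^D$. The coordinate $t$ oscillates between the ends of an interval and forces very long steps. One step cancels $w$ except for a small term that we can prescribe, and the next step magnifies that term.

Let $\Gamma$ be the group generated by the sign changes of some of the first $D-1$ coordinates of $\mathbb R^D$. Let $Y\subset\mathbb R^D$ be a cube centered at the origin, and let $Z:=[-1,1]\times Y$. Let $\mathcal G$ be a bounded set of $\Gamma$-invariant polynomials of degree at most $K$, where $K\ge2$. For a small rational $\varepsilon>0$, put

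$$\bar t:=1-\varepsilon^K,\qquad \Lambda:=\frac{3+\bar t^2}{1-\bar t^2},\qquad W:=\frac{2\bar t^2\Lambda}{1+\bar t^2}.$$

Both $\Lambda$ and $W$ are of order $\varepsilon^{-K}$. The constants in this section depend only on $Y$, $K$ and $\mathcal G$.

**Theorem 3.1.** *For each sufficiently small rational $\varepsilon>0$ there are a rational $\kappa>0$, rational affine functions, and positive weights depending continuously on $G\in\mathcal G$, which form with $W$ a system whose barrier $f$ is $\Gamma$-invariant and which has the following property. If $E(t',y):=(\bar t+\kappa t',\varepsilon y)$, then $E^{-1}T^2E$ is defined on $Z$ and is within $O(\varepsilon)$, in the $C^1$ norm, of*

$$(t',y)\mapsto(0,\nabla G(y)).$$

The weights come from a separation argument. For $b\in\mathbb R^D$ and $0<\theta<1$, let

$$\psi_{b,\theta}(w):=\sum_{k=1}^{2K+2}\Big(\theta-\frac1k\Big)(-b^Tw)^k.$$

Apart from the constant term, this is the Taylor polynomial of $\ln(1+b^Tw)+\theta/(1+b^Tw)$. Let $\mathcal P$ be the space of polynomials of degree at most $2K+2$ that vanish at $0$.

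**Lemma 3.2.** *There are finitely many rational pairs $(b_j,\theta_j)$ with $0<\theta_j<1$, and weights $\omega^0_j>0$, together invariant under all signed permutations of the coordinates, such that the vectors $(\psi_{b_j,\theta_j},\,b_j/\theta_j)$ span $\mathcal P\times\mathbb R^D$ and*

$$\sum_j\omega_j^0\,(\psi_{b_j,\theta_j},\,b_j/\theta_j)=0,\qquad\sum_j\omega_j^0\,b_jb_j^T=I.$$

**Proof.** Suppose a linear functional $(\chi,\nu)$ is nonnegative on $(\psi_{b,\theta},b/\theta)$ for all rational pairs, and hence for all real ones. Put $Q_k(b):=\chi((-b^Tw)^k)$, a form of degree $k$ in $b$. Then

$$\sum_k(\theta-1/k)\,Q_k(b)+\nu^Tb/\theta\ge0.$$

Letting $\theta\to0$ gives $\nu=0$. If some $Q_k$ is nonzero, take the least such $k$. Scaling $b$ towards $0$ gives $(\theta-1/k)Q_k(b)\ge0$ for all $b$ and $\theta$. This is impossible for $k=1$ because $Q_1$ is odd, and for $k\ge2$ because $\theta-1/k$ takes both signs. So all $Q_k$ vanish, and $\chi=0$ because powers of linear forms span $\mathcal P$.

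Thus the vectors generate the whole space as a convex cone, and finitely many of them already do so. Close this finite set under signed permutations. The negative of its sum is a nonnegative combination of its members, which gives a strictly positive combination equal to zero. After averaging over signed permutations, $\sum\omega^0_jb_jb_j^T$ is a positive multiple of $I$, and we rescale. □

**Proof of Theorem 3.1.** By the lemma, there are weights $\omega_j$, affine in $G$, with

$$\sum_j\omega_j\psi_{b_j,\theta_j}(w)=-\frac{\varepsilon^2}{\Lambda^2}\big(G(w/\varepsilon)-G(0)\big),\qquad\sum_j\omega_jb_j/\theta_j=0.\tag{10}$$

The polynomial on the right has coefficients $O(\varepsilon^{K+2})$. So we can take $\omega_j=\omega_j^0+O(\varepsilon^{K+2})>0$, and by averaging we can make the weights $\Gamma$-invariant. Define affine functions by

$$\ell_j(\bar t,w)=1+b_j^Tw,\qquad\ell_j(-\bar t,w)=\Lambda\theta_j+b_j^Tw.$$

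The system consists of $1-t$ and $1+t$, each with weight $1$, and the $\ell_j$, with weights $\delta\omega_j$ for a small $\delta>0$. The set $\Omega$ is bounded because the $b_j$ span $\mathbb R^D$ and occur with both signs.

For a step $\lambda$ from $p$ to $p_+$, the $w$-components of the Newton equations, divided by $\delta$, become

$$\sum_j\omega_jb_j\,\frac{(1+\lambda)\ell_j(p)-\ell_j(p_+)}{\ell_j(p)^2}=0.\tag{11}$$

After this division the Newton equations are nonsingular at $\delta=0$, as is the stationarity condition for $\lambda$. Hence $T$ extends smoothly to $\delta=0$ wherever all the functions are positive at $p$ and at the limiting $p_+$. We analyze this limit first.

At $\delta=0$, the step and the motion of $t$ are determined by $-\ln(1-t^2)$ alone, whose Newton direction is $-t(1-t^2)/(1+t^2)$. A point $t>0$ moves to $-t_1<0$, where

$$W(1-t_1^2)=2t_1\Big(t_1+\frac{2t}{1+t^2}\Big),$$

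and negative $t$ behaves symmetrically. Differentiating gives $|dt_1/dt|\le2/W$. Our choice of $W$ makes $\pm\bar t$ a cycle, and $1+\lambda=\Lambda$ in both of its steps.

Now start at $(\bar t,w)$ with $w=\varepsilon y$. By (11) the next point is $(-\bar t,w')$, where

$$\Big(\sum_j\frac{\omega_jb_jb_j^T}{(1+b_j^Tw)^2}\Big)w'=\Lambda\,\nabla_w\sum_j\omega_j\Big(\ln(1+b_j^Tw)+\frac{\theta_j}{1+b_j^Tw}\Big).$$

The matrix is $I+O(\varepsilon)$. By (10), the gradient is $-\varepsilon\Lambda^{-2}\nabla G(y)+O(\varepsilon^{2K+2})$. Therefore

$$w'=-\varepsilon\Lambda^{-1}\big(\nabla G(y)+O(\varepsilon)\big).\tag{12}$$

Put $\beta_j:=\theta_j+b_j^Tw'/\Lambda$. By (11) again, the following point is $(\bar t,w'')$, where

$$\Big(\sum_j\frac{\omega_jb_jb_j^T}{\beta_j^2}\Big)w''=\Lambda^2\sum_j\frac{\omega_jb_j}{\beta_j}-\sum_j\frac{\omega_jb_j}{\beta_j^2}.$$

Let $H:=\sum\omega_jb_jb_j^T/\theta_j^2$, which is uniformly positive definite. The matrix on the left is $H+O(\|w'\|/\Lambda)$. By the second equation of (10), the first term on the right is $-\Lambda Hw'+O(\|w'\|^2)$. Since $\sum\omega^0_jb_j/\theta_j^2=0$ by symmetry, the second term is $O(\varepsilon^{K+2}+\|w'\|/\Lambda)$. Hence

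$$w''=-\Lambda w'+O(\varepsilon^{K+2})=\varepsilon\big(\nabla G(y)+O(\varepsilon)\big).\tag{13}$$

All the functions of the system are positive at the three points.

These estimates also hold for complex $y$ in a fixed neighborhood of $Y$, so Cauchy's inequalities give them in the $C^1$ norm. The first component of $E^{-1}T^2E$ is $O(W^{-2})$ in that norm. Allowing $t'\ne0$ changes the other components by an amount that, for fixed $\varepsilon$, tends to zero in the $C^1$ norm with $\kappa$. We choose $\kappa$ small enough, and then $\delta$. □

We also need the signs of the quantities (7), and two further functions that report on the last coordinate. Let $U:=E(Z)$ and $U':=T(U)$.

**Lemma 3.3.** *If $\varepsilon$, then $\kappa$, then $\delta$ are chosen small enough, every function $\ell$ of the system has $s(\ell;\cdot)>0$ on $U\cup U'$. Moreover, there are $\Gamma$-invariant rational affine functions $\ell^*$ and $\ell^{**}$, positive on $U\cup U'\cup T(U')$, such that:*

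*(a) $s(\ell^{**};\cdot)$ is positive on $U$ and negative on $U'$;*

*(b) $s(\ell^*;\cdot)<1$ on $U'$, while $s(\ell^*;E(t',y))$ is negative if $y_D\le2$ and exceeds $3$ if $y_D\ge9$.*

**Proof.** The inequalities are strict, so it suffices to check them for $\delta=0$ and $t'=0$. There $s(\ell;p)$ has the sign of $\Lambda\ell(p)-\ell(T(p))$.

For $\ell_j$ this quantity is $\Lambda(1-\theta_j+O(\varepsilon))$ on $U$ and $\Lambda^2\theta_j-1+O(\varepsilon)$ on $U'$. For $1\pm t$ it is at least $\Lambda(1-\bar t)-(1+\bar t)=2(1-\bar t)/(1+\bar t)$. All of these are positive.

Let $\ell^{**}$ depend on $t$ alone, with values $2\Lambda$ at $\bar t$ and $1$ at $-\bar t$. This gives (a).

Choose an integer $R$ such that $|y_D|\le R/2$ and $|\partial G/\partial y_D|\le R/2$ on $Y$ for all $G\in\mathcal G$. Define $\ell^*$ by

$$2R\,\ell^*(\bar t,w)=1+\frac{w_D}{\varepsilon R},\qquad 2R\,\ell^*(-\bar t,w)=\Lambda\Big(1+\frac5R\Big)+\frac{w_D}{\varepsilon R}.$$

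Positivity follows from (12) and (13). By (7), $s(\ell^*;\cdot)=O(1/\Lambda)$ on $U'$, and on $U$ it equals

$$\frac{2(y_D-5)}{(1+y_D/R)^2}+O(1/\Lambda).$$

The denominator is at most $9/4$, and (b) follows. □

## 4. Simulating the counter machine

We now prove Proposition 2.3. Take $D=9$. We call $y_1,\dots,y_4$ the *registers*, and $m_i:=-\log_2|y_i|$ their *contents*. Let $\Gamma$ consist of the sign changes of the registers. The coordinates $\bar y:=(y_5,\dots,y_9)$ record the position in the program. All norms in this section are maximum norms.

First we translate $M$ into a finite set of *states*. Each state $\sigma$ has a vector $\rho_\sigma\in\mathbb Z^4$ of rates, all at least $-1$. The contents are meant to change at these rates until some decreasing content $m_j$ reaches zero. Control then passes to a successor $\sigma'$, determined by $\sigma$ and $j$, which has $\rho_{\sigma'j}>0$. With $e_i$ the unit vectors, we use two operations.

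* To multiply $m_j$ by a positive integer $k$, where $j\le3$, use a state with rates $e_4-e_j$ followed by one with rates $ke_j-e_4$.
* To compare $m_j$ with $m_3$, where $j\le2$, use a state with rates $e_4-e_j-e_3$. It has two successors, according to which content runs out first. Both have rates $e_j+e_3-e_4$, and so restore the contents.

If the counters of $M$ are $(a_l,b_l)$ after $l$ instructions, the intended contents are

$$8^lV\,(4^{a_l},\,4^{b_l},\,2,\,0)\tag{14}$$

for a large integer $V$. A test for zero is a comparison with $m_3$. After its test, if any, an instruction multiplies each of $m_1,m_2,m_3$ by $8$, except that the factor is $32$ for a counter being incremented and $2$ for one being decremented. The growth in (14) will make the errors of the simulation summable. There is one halting state, distinct from the initial state, with rates $(1,1,1,1)$.

Give the states integer centers $(0,\bar y_\sigma)$ at mutual distance at least $20$. All centers have $y_8=0$. The halting center has $y_9=10$ and the others have $y_9=0$. Let $B_\sigma$ be the closed box of radius $1$ about the center of $\sigma$, and let

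$$G_\sigma(y):=\frac12\sum_{i=1}^42^{-\rho_{\sigma i}}y_i^2+\bar y_\sigma^T\bar y+\frac14(\bar y-\bar y_\sigma)^T(\bar y-\bar y_\sigma).$$

The map $\nabla G_\sigma$ adds $\rho_\sigma$ to the contents and halves $\bar y-\bar y_\sigma$. It is the time-one map of a linear flow about the center.

**Lemma 4.1.** *There is a smooth $\Gamma$-invariant function $G$, equal to $G_\sigma$ on each $B_\sigma$, with the following property. For each transition from $\sigma$ to $\sigma'$ through register $j$, there is a curve $\gamma:\mathbb R\to\mathbb R^9$, on which $y_j>0$ and the other registers vanish, such that:*

*(a) $\nabla G(\gamma(\tau))=\gamma(\tau+1)$ for all $\tau$;*

*(b) $\gamma(\tau)=(2^\tau e_j,\bar y_\sigma)$ for $\tau\le2$, and $\gamma(\tau)$ is interior to $B_{\sigma'}$ for $\tau\ge7$;*

*(c) $\partial^2G/\partial y_i^2>0$ on $\gamma$ for each register $i\ne j$;*

*(d) $y_9=0$ on $\gamma$ unless $\sigma'$ is the halting state.*

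**Proof.** For $\tau\le2$, define $\gamma$ by (b). For $\tau\ge5$, let it follow the linear flow of $\sigma'$ from $\gamma(5)=(2e_j,\bar y_{\sigma'}+o)$, where $o$ is a small displacement of $y_5$ that is different for different transitions.

Join these pieces on $[2,5]$, avoiding all boxes, so that the curves are smooth, embedded and disjoint, have $y_8=0$, and satisfy (d). This is possible by general position, since the four coordinates $y_j>0,y_5,y_6,y_7$ are available.

For (a) to hold, we need

$$\int_0^5\gamma(\tau+1)^T\gamma'(\tau)\,d\tau=G_{\sigma'}(\gamma(5))-G_\sigma(\gamma(0)).\tag{15}$$

Let $\zeta$ be a nonzero smooth function supported in $(3,4)$, and replace the coordinate $y_8$ of $\gamma$ by $\zeta(\tau)+\beta\zeta'(\tau-1)$. The curves remain embedded and disjoint, and the integral increases by $\beta\int(\zeta')^2$. So a suitable $\beta$ gives (15).

Prescribe at $\gamma(\tau)$ the gradient $\gamma(\tau+1)$, and the value obtained by integrating this gradient along $\gamma$ from $G_\sigma(\gamma(0))$. By (15), these data agree with $G_\sigma$ for $\tau\le1$ and with $G_{\sigma'}$ for $\tau\ge5$. Prescribe the reflected data on the mirror image of $\gamma$.

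The boxes, curves and mirror images form a compact set, and the data are realized locally near each of its points. On a slight enlargement of $B_\sigma$, use $G_\sigma$. Near a point of a curve outside the boxes, take a small neighborhood that misses the boxes. Extend the data affinely along the normals within the space of $(y_j,\bar y)$, and add $y_i^2$ for each other register $i$.

Combine these local functions by a partition of unity, and average over $\Gamma$. The local functions have the same values and gradients on the curves, so the result has these too. For the same reason, its second derivatives on the curves are convex combinations of theirs, which gives (c). □

Choose the cube $Y$ to contain every point within distance $2$ of the boxes and curves. Put $F(t',y):=(0,\nabla G(y))$ and $\hat B_\sigma:=[-1,1]\times B_\sigma$. Call a smooth map $\Phi$ on $Z$ *admissible* if it commutes with $\Gamma$, is within $\eta_0$ of $F$ in the $C^1$ norm, and has in each $\hat B_\sigma$ a fixed point with zero registers at which

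$$\partial\Phi_i/\partial y_i=2^{-\rho_{\sigma i}},\qquad i=1,\dots,4.\tag{16}$$

Here $\eta_0>0$ is a small constant depending only on $G$. We need (16) exactly, because the time spent in one state is unbounded.

**Lemma 4.2.** *For each admissible $\Phi$ there are constants $C$ and $V_0$ with the following property. Let a point of $\hat B_\sigma$ have finite contents $m$, let $\rho_{\sigma j}=-1$, and put $\tau:=m_j$. Suppose that*

$$\tau\ge V_0,\qquad m_i+\tau\rho_{\sigma i}\ge V_0+\log_2\tau\quad\text{for } i\ne j.\tag{17}$$

*Then the orbit of the point leaves $\hat B_\sigma$, and for seven more steps stays within distance $1$ of the curve for $(\sigma,j)$ or its mirror image. It is then in $\hat B_{\sigma'}$, with contents within $C$ of $m+\tau\rho_\sigma$.*

**Proof.** By symmetry $\Phi_i=y_i\varphi_i$ for each register $i$, where $\varphi_i$ is smooth and within $\eta_0$ of the corresponding factor of $F$. That factor is $2^{-\rho_{\sigma i}}$ on $\hat B_\sigma$, and is positive on the curves by Lemma 4.1.

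While the orbit is in $\hat B_\sigma$, its coordinates $(t',\bar y)$ are mapped to within $\frac12+\eta_0$ of their central values, so it can leave only through a register. The distance $\Delta$ of these coordinates from those of the fixed point satisfies $\Delta_+\le\frac34\Delta+\max_{i\le4}|y_i|$. Now $\log_2\varphi_i$ is Lipschitz on the box, and equals $-\rho_{\sigma i}$ at the fixed point by (16). Hence, if the points numbered $0,\dots,k-1$ lie in the box,

$$|m_i(k)-m_i-k\rho_{\sigma i}|\le C_1\Big(1+\sum_{l<k}\ \sum_{i'\le4}|y_{i'}(l)|\Big)\tag{18}$$

for a constant $C_1$.

We claim that the right side is at most $C_2:=13C_1$, and argue by induction on $k$. A register with nonzero rate is multiplied at every step by at most $\frac23$, or at every step by at least $\frac32$. It therefore contributes at most $3$ to the double sum. The inductive hypothesis for register $j$ gives $k\le\tau+C_2+1$. So by (17), a register with zero rate contributes at most $(\tau+C_2+1)2^{C_2-V_0}/\tau$, which is less than $1$ for large $V_0$. This proves the claim.

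It follows from (17) and (18) that the orbit leaves through register $j$, at a time $k$ with $|k-\tau|\le C_2+1$. At that time $1<|y_j|\le3$, the other registers are $O(2^{-V_0})$, and $(t',\bar y)$ is within $2\eta_0+2^{-k}$ of its central value. For large $V_0$, the point is thus within $3\eta_0$ of $\{0\}\times\gamma([0,2])$ or its mirror image.

Seven steps of $F$ carry this compact set into the interior of $\hat B_{\sigma'}$. For small $\eta_0$, seven steps of $\Phi$ stay close to these and end in the same box. During them each $\varphi_i$ lies between two positive constants, so the contents change by a bounded amount. □

**Corollary 4.3.** *For each admissible $\Phi$ there are rational points of $Z$, computable from $a$, whose orbits stay in $Z$ and behave as follows. If $M$ does not halt on $a$, then $y_9\le2$ forever. If it halts, there is a $k_0$ such that $y_9\le2$ up to step $k_0$ and $y_9\ge9$ at step $k_0+7$.*

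**Proof.** Let $V:=V_1(a+1)$ for a fixed large integer $V_1$. Start with $t'=0$, with $\bar y$ at the center of the initial state, and with positive registers whose contents are (14) for $l=0$. We show by induction that after $l$ instructions the orbit is in the correct box, $m_4\le C$, and $m_1,m_2,m_3$ are within one percent of (14).

During the next instruction, every quantity that (17) requires to be large is at least $8^lV/2$, and every $\tau$ is at most $64\cdot4^{a+l}8^lV$. Hence (17) holds for all $a$ and $l$ if $V_1$ is large, and each comparison has the correct outcome.

An instruction uses at most eight states, so by Lemma 4.2 it performs its multiplications with additive error $O(C)$. The relative error is $O(C/(8^lV))$. These errors have a small sum when $V_1$ is large, which completes the induction.

The statements about $y_9$ follow from Lemma 4.1(d), with $k_0$ the time at which the orbit leaves the last nonhalting box. The halting box is mapped into itself. □

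What remains is to satisfy (16) exactly with rational weights. We first do so with real weights. We then use the fact that, once the cycles of $T$ are specified, the conditions on the weights are linear.

**Proof of Proposition 2.3.** *Real weights.* Let $\pi_\sigma(\bar y)$ be a polynomial equal to $1$ at $\bar y_\sigma$ and to $0$ at the other centers. For $\mu=(\mu_{\sigma i})$ with $\|\mu\|\le\eta_1$, put

$$H_\mu(y):=\frac12\sum_{\sigma}\sum_{i\le4}\mu_{\sigma i}\,\pi_\sigma(\bar y)\,y_i^2.$$

Fix $\eta_1>0$ so that $\nabla H_\mu$ has $C^1$ norm less than $\eta_0/2$ on $Y$. Approximate $G$ in $C^2(Y)$ by a $\Gamma$-invariant polynomial $G_0$, and apply Theorem 3.1 and Lemma 3.3 to the family $G_0+H_\mu$.

Add $\ell^*$, $\ell^{**}$ and the constant function $1$ to the system, with small weights. These functions are positive at both ends of every step concerned. The change in $T$ is therefore small in the $C^1$ norm, and the inequalities of Lemma 3.3 persist. For any given $\eta>0$, we thus obtain systems depending continuously on $\mu$ whose maps $\Phi_\mu:=E^{-1}T^2E$ are at $C^1$ distance less than $\eta$ from $(0,\nabla G+\nabla H_\mu)$.

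On the part of $\hat B_\sigma$ where the registers vanish, $\Phi_\mu$ is a contraction. Its fixed point depends continuously on $\mu$ and is within $2\eta$ of the center. At that point

$$\partial(\Phi_\mu)_i/\partial y_i=2^{-\rho_{\sigma i}}+\mu_{\sigma i}+\operatorname{err}_{\sigma i}(\mu),$$

where the error is continuous and $O(\eta)$. Take $\eta<\eta_0/2$ so small that the error is at most $\eta_1$. Brouwer's theorem, applied to $\mu\mapsto-\operatorname{err}(\mu)$, gives a $\mu$ for which (16) holds. This argument still applies if further functions are added, $\Gamma$-invariantly and with sufficiently small weights.

*Linear conditions.* Let $\mathcal V$ be the subspace on which $w_1,\dots,w_4$ vanish. The fixed points give cycles of $T$ of length two in $\mathcal V$, and all points of these cycles are distinct.

Write $f_{ii}:=\partial^2f/\partial w_i^2$. Let $p,p'\in\Omega\cap\mathcal V$ be distinct, and let $\lambda>0$. Then $T$ maps $p$ to $p'$ with step $\lambda$, and with $\partial T_i/\partial w_i=\alpha_i$ for $i\le4$, if and only if

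$$\begin{aligned}\big(\nabla^2f(p)(p'-p)+\lambda\nabla f(p)\big)\big|_{\mathcal V}&=0,\\ \nabla f(p')^T(p'-p)&=W\lambda/(1+\lambda),\\ \nabla f_{ii}(p)^T(p'-p)-(1-\lambda-\alpha_i)f_{ii}(p)&=0,\qquad i=1,\dots,4.\end{aligned}\tag{19}$$

The first line is the Newton equation, whose other components vanish by symmetry. The second is stationarity in (6). The third comes from differentiating the $i$th Newton equation with respect to $w_i$, since the off-diagonal entries in the $i$th row of $\nabla^2f$ vanish on $\mathcal V$.

Impose (19) for both steps of every cycle, and call the points, steps and numbers $\alpha_i$ the *data*. For fixed data the left sides are linear functionals of $f$. We claim that they are linearly independent on the $\Gamma$-invariant polynomials.

Indeed, use polynomials $g_0+\sum_{i\le4}w_i^2g_i$, where $g_0,\dots,g_4$ are polynomials on $\mathcal V$. By Hermite interpolation we may prescribe at each point the gradient and Hessian of $f$ along $\mathcal V$, and the value and gradient of each $f_{ii}$ along $\mathcal V$. Each point begins one step and ends one step. So we can choose the gradients to give the second line any values, then the Hessians for the first line, and then the $\nabla f_{ii}$ for the third.

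The functionals are also independent on the $\Gamma$-averages of $\ln(1+b^Tp)$, for rational $b$ in any small ball about $0$. For if a combination of them annihilated these averages, expansion in $b$ would show that it annihilated the averages of all powers $(b^Tp)^k$, and hence all invariant polynomials. Take the ball so small that $\frac12\le1+b^Tp\le\frac32$ on $\Omega$. Since $\lambda>2$, formula (7) gives $s(1+b^Tp;\cdot)>0$ on $U\cup U'$.

*Rational weights.* The data arising from $\|\mu\|\le\eta_1$ form a compact set. Hence finitely many $\Gamma$-orbits of these functions $1+b^Tp$ give independence for all data in a neighborhood of that set. Add them to the system with a small positive weight, and then choose $\mu$ by Brouwer's theorem as above.

Now (19) is a linear system of full row rank in the weights of the $\Gamma$-orbits, and it has a positive solution. Its coefficients are rational functions of the data, with rational coefficients. Condition (16) says that the two numbers $\alpha_i$ on the cycle of $\sigma$ have product $2^{-\rho_{\sigma i}}$.

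Replace the data by nearby rational data with the same products. Because the rank is full, the new linear system has a rational solution close to the old one. With these weights $E^{-1}T^2E$ is admissible, and all the strict inequalities on $s$ persist.

Multiply $W$ and the weights by a common factor that makes them even integers, and repeat each function according to its weight. Order the functions so that $\ell_1=\ell_2\equiv1$ and $\ell_3=\ell^*$. Let $p(a)$ be the image under $E$ of the point given by Corollary 4.3. Its orbit alternates between the compact sets $U$ and $U'$.

On these sets, only the components of $s$ belonging to $\ell^*$ and $\ell^{**}$ can fail to be positive. On $U'$, the latter are negative and $s_3<1$. On $U$, we have $s_3<0$ when $y_9\le2$, while $s>0$ and $s_3>3$ when $y_9\ge9$. Corollary 4.3 now gives (i), and gives (ii) with $i_0=2k_0$. □
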